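# Sharp Bounds on the Selection Probability from Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FCI algorithm can detect that a sample was selected from a larger population, but it does not say how much of that population was lost. We determine all selection probabilities compatible with a selected distribution and its partial ancestral graph (PAG), allowing arbitrary acyclic mechanisms, latent confounders and latent selection variables. Under a mild positivity condition they form an interval $(0,\rho^*]$, where $\rho^*$ is given by a variational formula on a subgraph called the core. If the core is triangle-free, a selection probability near $\rho^*$ nearly determines the unselected distribution on it, up to finitely many alternatives. For Gaussian data, a linear Gaussian population is optimal among all nonparametric models. Finally, broad classes of $\mathrm{MTP}_2$ distributions can be explained by selection, but some cannot.

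## 1 Introduction

Maximal ancestral graphs (MAGs) and PAGs describe causal models with latent confounding and selection [17, 21]. Chen and Mooij [4] recently gave a causal calculus and a complete identification algorithm for them. Their models have latent selection variables $X_S$, and a unit is observed on the event $X_S=\mathbf 1$. The probability of this event is assumed positive and otherwise plays no role. It may seem impossible to learn anything about it, since unselected units are never seen.

**Question 1.1.** Given only the selected distribution and its PAG, which values of $\mathrm P(X_S=\mathbf 1)$ are possible?

The answer can be very informative. Take four $\pm1$-valued variables with
$$P(x)\propto(1+0.9x_1x_2)(1+0.9x_2x_3)(1+0.9x_3x_4)(1-0.8x_4x_1).$$
The PAG is an undirected four-cycle. We show that every causal model with this PAG and this selected distribution discards more than three quarters of its population. The largest possible selection probability is $0.4168/1.8\approx0.232$.

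Earlier graphical work mainly asks which distributions selection can produce. Lauritzen [12] showed that it produces every discrete hierarchical model, and that conditioning in his selection graph does not produce every Gaussian graphical model. Further constraints are studied in [1, 7], and the equivalence of causal structures under selection in [3]. In work on bounds such as [20], the amount of selection is an input. We know of no earlier sharp bound on that amount from a PAG.

The question also tests the proposal in [4, Appendix B.3] to read concentration graphs, in particular those of $\mathrm{MTP}_2$ distributions, as causal MAGs. That reading needs some selection probability to be possible.

### 1.1 Idea behind our approach

A PAG forces selection to be local. Two variables that enter the same selection mechanism are adjacent, and so are two causes of an ancestor of selection. After the latent variables are eliminated, the selected density $p$ and the selection probability $\rho$ satisfy
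$$\rho\,p=\prod_v q_v\prod_K a_K .$$
Here the $q_v$ are conditional densities, $0\le a_K\le1$, and every factor depends on a single clique.

Take logarithms and integrate. Since every term is local, we may integrate against any consistent family of clique marginals, even one that comes from no joint distribution. Each such family bounds $\rho$ from above, and convex duality shows that these bounds together are sharp.

For finite state spaces and a fixed pattern of conditional densities, this duality is essentially the conditional entropy bound on a partition function of Globerson and Jaakkola [9], which extends [19]. Liu, Fisher and Ihler [13] related such bounds to sampling. We prove that the same quantity governs all causal models represented by a PAG, and we establish the duality on general state spaces, where the bound can be zero.

### 1.2 Overview of the main results

1. The problem reduces to an undirected subgraph of the PAG, and to models without confounders (Theorem 2.6).
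2. The possible selection probabilities form an interval $(0,\rho^*]$ with an explicit endpoint (Theorem 3.3).
3. On a triangle-free core, the population distribution lies within Kullback–Leibler divergence $\log(\rho^*/\rho)$ of one of finitely many distributions determined by the data (Theorem 3.5).
4. For Gaussian data, $\rho^*$ is the value of a finite-dimensional matrix problem (Theorem 4.1).
5. Under a tail condition, positive continuous $\mathrm{MTP}_2$ densities have an explanation if their interactions are pairwise, or if their graph is planar or has no clique of size four. In general they need not have one (Theorem 4.4).

### 1.3 Outline

Section 2 gives the graphical reduction and Section 3 the variational formula. Section 4 treats Gaussian and $\mathrm{MTP}_2$ distributions. Appendix A lists the known facts we use, and Appendices B–D contain the proofs.

## 2 Explanations by selection

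### 2.1 Basic framework

We use the setting of [4] without input nodes. All state spaces are standard Borel.

An acyclic structural causal model with selection (s-SCM) $\mathcal M$ has independent exogenous variables, observed variables $X_V$ and binary selection variables $X_S$. Its graph is an acyclic directed mixed graph (ADMG) on $V\cup S$. It contains $u\to v$ if the mechanism of $v$ uses $X_u$, and $u\leftrightarrow v$ if the two mechanisms share an exogenous variable.

A path or walk between $a,b\in V$ in an ADMG $\mathfrak A$ is *inducing* if all its interior nodes are colliders in $\mathsf{Anc}(\{a,b\}\cup S)$. The graph $\mathsf{MAG}(\mathfrak A)$ joins $a$ and $b$ when such a path exists. The mark at $a$ is a tail if $a\in\mathsf{Anc}(\{b\}\cup S)$, and an arrowhead otherwise.

Throughout, $\mathfrak G$ is a MAG or the PAG of a Markov equivalence class, and $[\mathfrak G]$ is the corresponding set of MAGs. The proofs apply to any nonempty set of Markov equivalent MAGs, so background knowledge about edge marks is allowed.

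**Definition 2.1 (Explanation).** An *explanation of $P$ in $\mathfrak G$* is an acyclic s-SCM $\mathcal M$ whose graph is contained in an ADMG $\mathfrak A$ with $\mathsf{MAG}(\mathfrak A)\in[\mathfrak G]$, and which satisfies
$$\rho:=\mathrm P_{\mathcal M}(X_S=\mathbf 1)>0,\qquad \mathrm P_{\mathcal M}(X_V\mid X_S=\mathbf 1)=P .$$
We call $\rho$ its *selection probability* and $\mathrm P_{\mathcal M}(X_V)$ its *population law*. The set of selection probabilities of all explanations is $\mathsf{Sel}(P,\mathfrak G)$.

Under the faithfulness assumption of FCI, the true model is an explanation of $P$ in the PAG that FCI returns.

**Remark 2.2.** Requiring the graph of $\mathcal M$ itself to be represented by $\mathfrak G$, as in [4], gives the same set whenever every state space has at least two points. Add a parentless selection variable that always equals $1$. When its value is $0$, let every other mechanism depend on all its $\mathfrak A$-parents and on a shared coin for each incident bidirected edge. This makes every edge present, and changes neither the distribution nor $\mathsf{MAG}(\mathfrak A)$.

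### 2.2 The core of a PAG

**Definition 2.3 (Core).** A set of nodes in a MAG is *rigid* if all edges within it are undirected and each of its nodes has two non-adjacent neighbours in the set. The *core* is the largest rigid set.

Nodes of a rigid set carry no arrowheads, so unions of rigid sets are rigid and the core exists. To find it, take the subgraph formed by the undirected edges and repeatedly delete a node whose remaining neighbours are pairwise adjacent. The core is empty exactly when that subgraph is chordal.

**Proposition 2.4.** Markov equivalent MAGs have the same core $C$ and the same induced subgraph $H$ on it.

We call $C$, and also $H$, the core of $\mathfrak G$. The marginal of $P$ on $C$ is $P_C$.

### 2.3 Reduction to simple models

A *clique* is any set of pairwise adjacent nodes, including the empty set. The letter $K$ always ranges over cliques.

**Definition 2.5 (Scaffold and simple model).** A *scaffold* of an undirected graph $H$ is a directed acyclic graph $D$ on its nodes in which every family $F_v=\{v\}\cup\mathrm{pa}(v)$ is a clique of $H$. A *simple model on $D$* consists of Markov kernels $Q_v$ and measurable functions $a_K:\mathcal X_K\to[0,1]$. It *yields $(P,\rho)$*, where $\rho>0$, if
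$$\rho\,P(\mathrm dx)=\prod_K a_K(x_K)\ \bigotimes_v Q_v(\mathrm dx_v\,\|\,x_{\mathrm{pa}(v)}).\tag{1}$$

A simple model defines an s-SCM with population law $\bigotimes_vQ_v$. For each clique $K$ it has a selection node with parents $K$, which equals $1$ with probability $a_K(x_K)$. The MAG of this graph is $H$, because all nodes are ancestors of selection nodes and every inducing path is an edge or has the form $u\to c\leftarrow v$.

**Theorem 2.6 (Main result I: Reduction to the core).** Let $\mathfrak G$ have core $H$ with node set $C$.

1. If $P$ has an explanation in $\mathfrak G$ with selection probability $\rho$, then a simple model for $H$ yields $(P_C,\rho)$. If no selection node has a descendant in $C$, this simple model can be chosen with the same population law of $X_C$.
2. Suppose that $P$ has some explanation in $\mathfrak G$, or that $C=V$. Then every simple model for $H$ yielding $(P_C,\rho)$ extends to an explanation of $P$ in $\mathfrak G$ with selection probability $\rho$ and childless selection nodes.

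The proof of part 2 adapts to confounded models the factorization of Armen and Evans [1, Theorem 1].

## 3 Identification of the selection probability

### 3.1 The variational formula

**Definition 3.1 (Regular distribution).** A distribution is *regular* if it has a density $p>0$ with respect to some product probability measure $\nu=\bigotimes_v\nu_v$ such that $\log p\in L^1(\nu)$.

Positive distributions on finite spaces are regular. So are positive continuous densities on $\mathbb R^n$, with no condition on their tails (see Appendix D).

**Definition 3.2 (Test).** For $t\in L^\infty(\nu)$ put $t_K=\mathbb E_\nu[t\mid X_K]$. We call $t$ a *test* for $H$ if $\int t\,\mathrm d\nu=1$ and $t_K\ge0$ for every clique $K$. The function $t$ itself may take negative values.

For a scaffold $D$ of $H$ define
$$I_D(t)=\sum_v\int t_{F_v}\log\frac{t_{F_v}}{t_{\mathrm{pa}(v)}}\,\mathrm d\nu,\qquad
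\Lambda_D=\sup_{t\text{ test}}\Big\{\int t\log p\,\mathrm d\nu-I_D(t)\Big\},\tag{2}$$
where the first integrand is $0$ wherever $t_{F_v}=0$. Put
$$\rho_D=e^{-\Lambda_D},\qquad \rho^*=\max_D\rho_D .$$

**Theorem 3.3 (Main result II: Sharp bound).**

1. Let $H$ be an undirected graph and $P$ a regular distribution on its nodes. A simple model on $D$ yields $(P,\rho)$ if and only if $0<\rho\le\rho_D$. In particular, $\rho_D$ does not depend on the choice of $\nu$.
2. Let $\mathfrak G$ have core $H$, let $P_C$ be regular, and compute $\rho^*$ from $(P_C,H)$. Every explanation of $P$ in $\mathfrak G$ has $\rho\le\rho^*$. If an explanation exists, or if $C=V$, then
$$\mathsf{Sel}(P,\mathfrak G)=(0,\rho^*].$$

Thus the population is at least $1/\rho^*$ times as large as its selected part, and this cannot be improved.

**Corollary 3.4.** Let $P_C$ be regular.

1. If $P$ is faithful to $\mathfrak G$, then $\rho^*<1$ exactly when the core is nonempty.
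2. If $P_m\to P$ in total variation and $\rho_m\in\mathsf{Sel}(P_m,\mathfrak G)$, then $\limsup_m\rho_m\le\rho^*$.

### 3.2 Recovering the population

Suppose that $H$ is triangle-free. Then a scaffold gives each node at most one parent, so its skeleton is a forest. For a maximal spanning forest $T$, let $\rho_T$ be the value $\rho_D$ of an orientation of $T$ away from roots. Appendix C.3 shows that the choice of roots is irrelevant and that $\rho^*=\max_T\rho_T$.

**Theorem 3.5 (Main result III: Stability of the population law).** Let the core be triangle-free and $P_C$ regular. For every $T$ with $\rho_T>0$ there is a distribution $Q_T$, determined by $P_C$, such that the following holds.

Consider any explanation of $P$ in which no selection node has a descendant in $C$. Let $\rho$ be its selection probability and $Q$ its population law of $X_C$. Then, for some $T$ with $\rho_T\ge\rho$,
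$$\mathrm{KL}(Q_T\,\|\,Q)\le\log\frac{\rho_T}{\rho}\le\log\frac{\rho^*}{\rho}.$$
If $P$ has an explanation, the laws $Q$ that occur with $\rho=\rho^*$ are exactly the $Q_T$ with $\rho_T=\rho^*$.

The error is governed by $\rho^*/\rho$ rather than $1/\rho$. A known response rate can therefore nearly identify the population even when most of it is missing.

**Example 3.6 (Ising models).** Let $\nu$ be uniform on $\{\pm1\}^C$ and let $p=Z^{-1}\exp\sum_{e=uv}\beta_ex_ux_v$ on a triangle-free graph. Then
$$\rho_T=Z\Big/\Big(\prod_{e\in T}\cosh\beta_e\prod_{e\notin T}e^{|\beta_e|}\Big).$$
For the upper bound use the test $t=1+\sum_em_ex_ux_v$, with $m_e=\tanh\beta_e$ on $T$ and $m_e=\operatorname{sgn}\beta_e$ elsewhere. It has $I_D(t)=\sum_{e\in T}(\beta_em_e-\log\cosh\beta_e)$. Equality is attained by the Ising population on $T$, with $a_e=\exp(\beta_ex_ux_v-|\beta_e|)$ for $e\notin T$.

The best $T$ is therefore a maximum spanning forest for the weights $|\beta_e|$. On a cycle,
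$$\rho^*=\frac{1+\prod_e\tanh\beta_e}{1+\min_e|\tanh\beta_e|},$$
which gives the number in the introduction.

## 4 Gaussian and $\mathrm{MTP}_2$ distributions

### 4.1 Gaussian distributions

Let $\mathbb S_K$ be the cone of positive semidefinite matrices supported on $K\times K$.

**Theorem 4.1 (Main result IV: Gaussian populations are optimal).** Let $P_C=N(0,J^{-1})$, where $J_{uv}=0$ for distinct non-adjacent $u,v$. For every scaffold $D$,
$$\rho_D^2=\frac1{\det J}\max\Big\{\prod_v(A_v)_{vv}\ :\ J=\sum_vA_v+\sum_KB_K,\ \ A_v\in\mathbb S_{F_v},\ B_K\in\mathbb S_K\Big\},\tag{3}$$
with $\max\emptyset=0$. When positive, this value is attained by a linear Gaussian population and functions $a_K(x)=\exp(-x^\top B_Kx/2)$.

Hence no nonlinear mechanism, non-Gaussian noise or latent confounder allows a larger selection probability than the best linear model.

As a boundary case, $\rho^*>0$ exactly when $J-\varepsilon I\in\sum_K\mathbb S_K$ for some $\varepsilon>0$. On triangle-free graphs this is walk-summability [15]. Obstructions of this kind go back to [12], and an analogue for confounding is in [11].

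**Corollary 4.2.** Suppose in addition that $H$ is triangle-free. For an edge $e$, let $r_e$ be the partial correlation given the rest of $C$, and $c_e$ the marginal correlation. Then
$$\rho^*\le\exp\Big(-\min_T\sum_{e\notin T}|r_e|\,(1-|c_e|)\Big).$$

When these weights are bounded below, $\rho^*$ is exponentially small in the number of independent cycles.

**Example 4.3 (The four-cycle).** Let $J$ have unit diagonal, with $J_{12}=J_{23}=J_{34}=-r$ and $J_{14}=\mp r$, where $r>0$. By sign changes, all spanning trees have the same value, so take the path $1,2,3,4$.

Given $B=B_{\{1,4\}}$, the best product in (3) is $\det(J-B)$. The Cholesky decomposition attains it, and a larger product would give a selection probability above one for $N(0,(J-B)^{-1})$. Symmetry, together with concavity and monotonicity of $\log\det$, gives $B_{11}=B_{44}=r$. Then $\det(J-B)=(1-2r)(1-2r^2)$, so for $r<1/2$,
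$$(\rho^*)^2=\frac{1-2r^2}{1+2r}\quad\text{if }J_{14}=-r,\qquad(\rho^*)^2=\frac{1-2r}{1-2r^2}\quad\text{if }J_{14}=r.$$
In the second case $J$ remains positive definite for $1/2\le r<1/\sqrt2$, and there $\rho^*=0$.

### 4.2 $\mathrm{MTP}_2$ distributions

A positive density $p$ on $\mathbb R^n$ is $\mathrm{MTP}_2$ if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$. If $p$ is also continuous and Markov to $H$, the Hammersley–Clifford theorem gives $\log p=\sum_K\theta_K$ with continuous potentials $\theta_K$.

**Theorem 4.4 (Main result V: Total positivity and selection).**

1. Let $p$ be a positive continuous $\mathrm{MTP}_2$ density that is Markov to $H$. Suppose that $\rho\,p(x)\le\prod_vq_v(x_v)$ for some $\rho>0$ and continuous probability densities $q_v$. Assume one of the following:
   - (a) $\theta_K=0$ whenever $|K|>2$;
   - (b) for every edge of $H$, the common neighbours of its endpoints induce a chordal graph.

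   Then $p$ has an explanation in $H$ with selection probability $\rho$ whose observed variables are independent in the population.
2. There is an $\mathrm{MTP}_2$ density proportional to the exponential of a quartic polynomial that has no explanation in any MAG Markov equivalent to its concentration graph. It is bounded by $c\exp(-\sum_vx_v^4)$, and the largest cliques of its graph have four nodes.

The domination hypothesis holds for some $\rho>0$ whenever $p(x)\le c(1+\|x\|)^{-n-\delta}$ with $\delta>0$, by taking $q_v\propto(1+|x_v|)^{-1-\delta/n}$. Condition (b) holds if there is no clique of size four. It also holds for planar graphs, since a cycle among common neighbours would give a $K_5$ minor.

The density in part 2 is faithful to its concentration graph by [8, Theorem 6.1]. So no acyclic s-SCM generates it faithfully, and the causal reading proposed in [4] is unavailable for it.

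## 5 Discussion

A PAG and a selected distribution place a sharp upper bound on the selection probability. For faithful distributions the bound is nontrivial exactly when the graph contains a chordless undirected cycle of length at least four. It can be compared with a known response rate: a rate above $\rho^*$ refutes the assumption that an acyclic s-SCM with this PAG generated the data.

Several problems remain open. For each scaffold, (2) is a concave maximization, but we have no efficient general method for finding the best scaffold. Outside the core we assume that an explanation exists, since deciding this includes the compatibility problem for latent variable models. We have not studied confidence bounds for $\rho^*$. Finally, Theorem 3.5 suggests asking how a known selection probability narrows the effects that the algorithm of [4] cannot identify.

## Appendix A: Preliminaries

We use the following standard facts.

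**(F1)** The law of an acyclic SCM satisfies the global Markov property for every ADMG containing its graph. The same holds for the directed acyclic graph that includes the exogenous variables. Latent projection preserves $d$-separation among the retained nodes. See [2].

**(F2)** Separation given $Z$ in $\mathsf{MAG}(\mathfrak A)$ is equivalent to separation given $Z\cup S$ in $\mathfrak A$ [17, Theorem 4.18]. Markov equivalent MAGs have the same adjacencies and unshielded colliders [21]. If there is an inducing walk between two nodes, there is an inducing path [4, Appendix C].

**(F3)** Fix a topological order of an ADMG. Let $\Delta$ be the district, that is, the bidirected component, of $v$ in the subgraph on $v$ and its predecessors. Then $\mathrm{mb}(v)=(\Delta\cup\mathsf{Pa}(\Delta))\setminus\{v\}$ separates $v$ from its other predecessors [16].

**(F4)** A Markov kernel between standard Borel spaces can be realized as a measurable function of its argument and an independent uniform variable. Its Lebesgue decomposition with respect to a probability measure can be chosen jointly measurable, including the set carrying the singular part [10].

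**(F5)** For measurable $f_m:\mathcal X\to[0,\infty)$ on a probability space, there are $g_m\in\operatorname{conv}(f_m,f_{m+1},\dots)$ converging almost everywhere in $[0,\infty]$ [6, Lemma A1.1].

**(F6)** Consistent probability distributions on the cliques of a chordal graph are the marginals of a joint probability distribution [5].

## Appendix B: Proofs for Section 2

### B.1 Proof of Proposition 2.4

Let $C$ be rigid in $\mathfrak M$, and let $\mathfrak M'$ be Markov equivalent to $\mathfrak M$. Suppose that some node of $C$ carries an arrowhead in $\mathfrak M'$. Following directed edges within $C$, we reach such a node $v$ with no child in $C$.

Since $\mathfrak M'$ is ancestral, $v$ has no undirected edge. So all edges between $v$ and $C$ point into $v$. Its two non-adjacent neighbours then form an unshielded collider at $v$ that is absent from $\mathfrak M$, contradicting (F2).

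Thus $C$ is rigid in $\mathfrak M'$, and symmetry completes the proof. ∎

### B.2 Proof of Theorem 2.6

**Lemma B.1.** Let $U$ be a set of nodes without arrowheads in a MAG. A path between two nodes of $U$ that is open given a subset of $U$ has only undirected edges.

*Proof.* A collider is neither in $U$ nor an ancestor of $U$, so the path has no colliders. An arrowhead at an interior node must then be followed by a directed edge pointing away from that node. Repeating this argument puts an arrowhead at an endnode, which is impossible. ∎

**Proof of part 1.** Let $\mathfrak M=\mathsf{MAG}(\mathfrak A)$ belong to the given explanation.

**Step 1: separation within the core.** We claim that non-adjacent $u,v\in C$ are separated in $\mathfrak M$ by $C\setminus\{u,v\}$. Otherwise Lemma B.1 gives an undirected path between them whose interior is nonempty and lies outside $C$. A shortest such path is chordless. Adding its interior to $C$ gives a larger rigid set, a contradiction.

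**Step 2: Markov blankets are cliques.** Project $\mathfrak A$ onto $C\cup S$ and fix a topological order. Any two nodes of $\mathrm{mb}(v)\cup\{v\}$ are joined by a path whose interior nodes are all colliders. Such a path is open given all other nodes of the projection. By (F1), (F2) and Step 1, the set $(\mathrm{mb}(v)\cup\{v\})\cap C$ is therefore a clique of $H$, for every $v\in C\cup S$.

**Step 3: factorization.** By (F3), the law of $X_{C\cup S}$ is an ordered product of kernels $Q_v(\mathrm dx_v\,\|\,x_{\mathrm{mb}(v)})$. Restrict it to $x_S=\mathbf 1$. Put $\mathrm{pa}(v)=\mathrm{mb}(v)\cap C$ for $v\in C$. Let $a_K$ be the product of the factors $Q_s(\{1\}\,\|\,x_{\mathrm{mb}(s)})$ over those $s\in S$ with $\mathrm{mb}(s)\cap C=K$. This gives (1).

If no selection node has a descendant in $C$, choose the order with $C$ first. Then $\bigotimes_{v\in C}Q_v$ is the population law of $X_C$. ∎

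**Proof of part 2.** If $C=V$, the simple model is already an explanation. Otherwise fix an explanation, with ADMG $\mathfrak A$ and MAG $\mathfrak M$. Put
$$N=\mathsf{Anc}_{\mathfrak A}(S),\qquad U=N\cap V,\qquad W=V\setminus U .$$
Nodes of $U$ have no arrowheads in $\mathfrak M$. By acyclicity, both endpoints of any undirected edge lie in $U$. Hence $C\subseteq U$. By Lemma B.1, $P_U$ is globally Markov to the undirected graph $\mathfrak M_U$.

**Step 1: extend from $C$ to $U$.** Delete nodes $v_1,\dots,v_k$ from $\mathfrak M_U$ until $C$ remains, in such a way that the neighbours $K_i$ of $v_i$ in $U_i=U\setminus\{v_1,\dots,v_i\}$ form a clique. This is possible by maximality of $C$.

The set $K_i$ separates $v_i$ from $U_i\setminus K_i$. Indeed, a shortest path avoiding $K_i$ would be chordless. It contains no $v_j$ with $j<i$, because the one with smallest index would have adjacent neighbours on the path. So its second node lies in $K_i$, a contradiction.

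Add $v_k,\dots,v_1$ to the given simple model, with kernels $P(X_{v_i}\mid X_{K_i})$. We obtain a simple model for $\mathfrak M_U$ yielding $(P_U,\rho)$. Call its set of selection nodes $S'$.

**Step 2: attach $W$.** For each district $\Delta$ of $\mathfrak A_N$, let $\Xi_\Delta$ be the exogenous variables used by its mechanisms in the fixed explanation. These blocks are disjoint. Put
$$\bar\Delta=\Delta\cup\mathsf{Pa}(\Delta),\qquad U_\Delta=\bar\Delta\cap V,\qquad W_\Delta=\{w\in W:w\leftrightarrow d\text{ for some }d\in\Delta\}.$$

In the directed graph on $N$ and all exogenous variables, the children of $\Xi_\Delta$ and their other parents lie in $\bar\Delta$. By (F1), given $X_{\bar\Delta}$, the block $\Xi_\Delta$ is independent of $X_N$ and all other exogenous variables jointly. Exogenous variables outside these blocks are jointly independent of the blocks and of $X_N$.

By (F4), conditionally on $X_U=x_U$ and $X_S=\mathbf 1$, the blocks can therefore be generated as $g_\Delta(x_{U_\Delta},\eta_\Delta)$ with independent uniform variables $\eta_\Delta$.

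In the mechanisms of $W$, substitute these expressions for the blocks and substitute $1$ for each old selection variable. Generate $X_U$ and $X_{S'}$ by Step 1, using fresh noise. Given $(X_U,X_{S'})$, the law of $X_W$ is $P(X_W\mid X_U)$. So the new model has selected law $P$ and selection probability $\rho$.

**Step 3: the MAG is unchanged.** The new graph is contained in the ADMG $\mathfrak A'$ consisting of:

- the graph of the simple model on $U\cup S'$;
- the edges of $\mathfrak A$ within $W$, and its directed edges from $U$ to $W$;
- added edges $u\to w$ and $w\leftrightarrow w'$ for $u\in U_\Delta$ and distinct $w,w'\in W_\Delta$.

In both ADMGs the observed ancestors of selection are $U$, and each node of $W$ has the same descendants. So edge marks agree once adjacencies do.

An inducing path in $\mathfrak A'$ between two nodes of $U$ stays in $U\cup S'$, so adjacencies within $U$ are those of $\mathfrak M_U$. It remains to consider $a\in V$ and $b\in W$.

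An inducing path from $a$ to $b$ in $\mathfrak A'$ has no collider in $U\cup S'$. The two neighbours of such a collider would be its parents in $U$, hence the endnodes of the path. Replace each added edge by a walk through the corresponding district whose interior nodes are colliders. This gives an inducing walk in $\mathfrak A$.

Conversely, take an inducing path in $\mathfrak A$ and consider its maximal segments inside $N$. No directed edge leads from $W$ into $N$. Hence an interior segment lies in one district $\Delta$ and is flanked by nodes $w,w'\in W_\Delta$. Replace it by $w\leftrightarrow w'$. If there is an initial segment, let $w$ be the node following it. Either the path begins with $a\to w$, or $a\in U_\Delta$ and $w\in W_\Delta$ for some $\Delta$. In both cases use the edge $a\to w$. The result is an inducing path in $\mathfrak A'$.

Thus $\mathsf{MAG}(\mathfrak A')=\mathfrak M$. ∎

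## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3.3

Let $\mathcal R_D$ be the set of functions that are $\nu$-almost everywhere equal to
$$\prod_vq_v(x_{F_v})\prod_Ka_K(x_K),\qquad 0\le q_v<\infty,\quad\int q_v\,\mathrm d\nu_v\le1,\quad0\le a_K\le1 .$$

**Lemma C.1.** If a simple model on $D$ yields $(P,\rho)$, the absolutely continuous part of $\rho P$ has its density in $\mathcal R_D$. Conversely, if $P=p\nu$ and $\rho p\in\mathcal R_D$, then a simple model on $D$ yields $(P,\rho)$.

*Proof.* Let $q_v$ be the density of the absolutely continuous part of $Q_v$. By (F4), outside a $\nu$-null set the measure $\bigotimes_vQ_v$ has density $\prod_vq_v$. This proves the first claim.

For the second, put $c_v(x_{\mathrm{pa}(v)})=\int q_v\,\mathrm d\nu_v$. Take $Q_v=q_v\nu_v/c_v$, or $Q_v=\nu_v$ where $c_v=0$, and multiply $a_{\mathrm{pa}(v)}$ by $c_v$. ∎

**Lemma C.2.** The set $\mathcal R_D$ is closed under weighted geometric means. If $r_m\in\mathcal R_D$ converges almost everywhere to $r$ with $0<r<\infty$, then $r\in\mathcal R_D$.

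*Proof.* The first claim follows from Hölder's inequality.

For the second, let $f_{m,i}$ be the logarithms of the finitely many factors of $r_m$, with the value $-\infty$ replaced by $-m$. Then
$$\sum_if_{m,i}\to\log r\ \text{ a.e.},\qquad f_{m,K}\le0,\qquad\int e^{f_{m,v}}\,\mathrm d\nu_v\le1+e^{-m}.$$
Apply (F5) in turn to all the positive and negative parts $f_{m,i}^\pm$. We obtain common convex weights, supported on indices at least $m$, for which the averages of $f^\pm_{\cdot,i}$ converge to limits $g_i^\pm\in[0,\infty]$.

Since $\int f_{m,i}^+\,\mathrm d\nu\le2$, Fatou's lemma shows that each $g_i^+$ is finite almost everywhere. The averaged sums still converge to $\log r$, so each $g_i^-$ is finite as well.

The functions $f_i=g_i^+-g_i^-$ depend on the required coordinates, sum to $\log r$, and satisfy $f_K\le0$. Jensen's inequality and Fatou's lemma give $\int e^{f_v}\,\mathrm d\nu_v\le1$ almost everywhere. Modifying the factors on null sets completes the proof. ∎

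**Step 1: a closed convex set.** By Lemma C.2, the set
$$\mathcal F=\{f\in L^1(\nu):e^f\in\mathcal R_D\}$$
is convex and closed in $L^1(\nu)$. It contains $0$.

For $f\in\mathcal F$, the logarithm of every factor of $e^f$ is integrable. The positive parts are integrable because $\log^+q_v\le q_v$. Each negative part is at most $|f|$ plus the sum of the positive parts.

**Step 2: its support function.** Let $t\in L^\infty(\nu)$. If some $t_K$ is negative on a set of positive measure, the functions $f=-m\mathbb 1\{t_K<0\}$ show that $\sup_{\mathcal F}\int tf\,\mathrm d\nu=\infty$.

Suppose instead that all $t_K\ge0$. By Step 1 we may integrate factor by factor, so
$$\int tf\,\mathrm d\nu\le\sum_v\int t_{F_v}\log q_v\,\mathrm d\nu\le I_D(t).$$
The second inequality follows from $\log y\le y-1$ with $y=q_vt_{\mathrm{pa}(v)}/t_{F_v}$. The bound is approached by $a_K=1$ and $q_v=(t_{F_v}+\varepsilon)/(t_{\mathrm{pa}(v)}+\varepsilon)$ as $\varepsilon\downarrow0$. So the support function equals $I_D(t)$.

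**Step 3: duality.** By the Hahn–Banach theorem, $\log(\rho p)\in\mathcal F$ if and only if
$$\int t\log(\rho p)\,\mathrm d\nu\le I_D(t)\quad\text{whenever all }t_K\ge0 .$$
By homogeneity, the inequalities with $\int t\,\mathrm d\nu>0$ together say that $\log\rho+\Lambda_D\le0$.

They also imply the remaining inequalities. If $\int t\,\mathrm d\nu=0$, then every $t_K$ vanishes, so $1+mt$ is a test with $I_D(1+mt)=0$. Letting $m\to\infty$ gives the inequality for $t$.

Lemma C.1 now proves part 1. Part 2 follows from Theorem 2.6, since there are finitely many scaffolds. ∎

### C.2 Proof of Corollary 3.4

An empty core gives $\rho^*=1$. If $C\ne\emptyset$ and $\rho_D=1$, then (1) forces $P_C=\bigotimes_vQ_v$. A childless node $v$ of $D$ is then independent of the rest of $C$ given the clique $\mathrm{pa}(v)$. By rigidity, $v$ has a neighbour in $C$ outside that clique. This contradicts faithfulness.

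For part 2, suppose that $\rho=\limsup_m\rho_m>0$. Apply Theorem 2.6 to each $P_m$. Pass to a subsequence along which $\rho_m\to\rho$, the scaffold is a fixed $D$, and the densities of the absolutely continuous parts of $(P_m)_C$ converge to $p$ almost everywhere. Lemmas C.1 and C.2 give $\rho p\in\mathcal R_D$, so $\rho\le\rho_D$. ∎

### C.3 Proof of Theorem 3.5

A probability density that factorizes over the nodes and edges of a forest is the product of its conditional densities along any rooted orientation. Hence, for every such orientation $D$ of $T$, the set $\mathcal R_D$ equals
$$\mathcal R_T=\Big\{q\prod_Ka_K\ :\ q\ge0\text{ factorizes over }T,\ \int q\,\mathrm d\nu\le1,\ 0\le a_K\le1\Big\}.$$
This set contains $\mathcal R_{D'}$ whenever the skeleton of $D'$ lies in $T$. So $\rho_T$ is well defined and $\rho^*=\max_T\rho_T$.

For $\rho_T>0$, Theorem 3.3 gives a representation $\rho_Tp=q^*\prod_Ka_K^*$. Maximality of $\rho_T$ forces $\int q^*\,\mathrm d\nu=1$. Put $Q_T=q^*\nu$.

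Now take an explanation as in the statement. By Theorem 2.6 and the proof of Lemma C.1, we have $\rho p=q\prod_Ka_K$, where $q$ factorizes over some $T$ and is the density of the absolutely continuous part of $Q$. In particular $\rho\le\rho_T$.

For $0<\varepsilon<1$ put $Z_\varepsilon=\int(q^*)^{1-\varepsilon}q^\varepsilon\,\mathrm d\nu\in(0,1]$. Taking the weighted geometric mean of the two representations shows that $\rho_T^{1-\varepsilon}\rho^\varepsilon p/Z_\varepsilon\in\mathcal R_T$. By maximality, $Z_\varepsilon\ge(\rho/\rho_T)^\varepsilon$. Equivalently,
$$\int q^*\,\frac{(q/q^*)^\varepsilon-1}{\varepsilon}\,\mathrm d\nu\ \ge\ \frac{(\rho/\rho_T)^\varepsilon-1}{\varepsilon}.$$
As $\varepsilon\downarrow0$, monotone convergence gives $-\mathrm{KL}(Q_T\,\|\,Q)\ge\log(\rho/\rho_T)$.

The same argument with $\rho=\rho_T$ shows that $q^*$ is unique. It also shows that $\rho=\rho^*$ forces $Q=Q_T$ for a maximizing $T$. Every such $Q_T$ occurs, by part 2 of Theorem 2.6. ∎

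## Appendix D: Proofs for Section 4

We begin with three observations. In this appendix $p$ denotes a Lebesgue density.

*Constructing tests.* Every consistent family $(t_K)$ of bounded probability densities with respect to $\nu$ comes from the test
$$t=\sum_K\sum_{L\subseteq K}(-1)^{|K\setminus L|}t_L .$$
Indeed, the inner sum integrates to zero in each coordinate of $K$, so Möbius inversion recovers the marginals.

*Choosing $\nu$.* If $p$ is positive and continuous, choose a continuous increasing function $M$ with $M(r)\ge r$ and $|\log p(x)|\le\sum_vM(|x_v|)$. Take $\nu_v\propto e^{-M(|x_v|)}\mathrm dx_v$. Then $M(|x_v|)$ has all moments under $\nu_v$, so the distribution is regular.

*The objective in Lebesgue form.* Put $\tau=t\nu$. For this $\nu$, or for a Gaussian $\nu$ when $\log p$ is a polynomial, the logarithms of the densities of the $\nu_v$ cancel in (2). The objective becomes
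$$\int\log p\,\mathrm d\tau+\sum_vh_\tau(X_v\mid X_{\mathrm{pa}(v)}),\tag{4}$$
where $h_\tau$ is conditional differential entropy under the probability measure $\tau_{F_v}$.

### D.1 Proof of Theorem 4.1

**Step 1: construction.** Take a decomposition in (3) with all $\alpha_v=(A_v)_{vv}>0$. By taking a Schur complement, write $A_v=\alpha_v\ell_v\ell_v^\top+R_v$. Here $\ell_v$ is supported on $F_v$ with $v$-th entry $1$, and $R_v\in\mathbb S_{\mathrm{pa}(v)}$. Move $R_v$ into $B_{\mathrm{pa}(v)}$.

Let the variables $\ell_v^\top X$ be independent with laws $N(0,1/\alpha_v)$, and take $a_K=\exp(-x^\top B_Kx/2)$. This simple model yields $(P_C,\rho)$ with $\rho^2=\prod_v\alpha_v/\det J$. So "$\ge$" holds in (3).

**Step 2: Gaussian tests.** Let $\Gamma$ be a symmetric matrix whose clique blocks are positive definite. The laws $N(0,\Gamma_{KK})$ are consistent, and have bounded densities with respect to $\nu=N(0,sI)$ for large $s$.

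Write $n=|C|$ and $\langle J,\Gamma\rangle=\operatorname{tr}(J\Gamma)$. Let $\gamma_v(\Gamma)=\inf_\ell\ell^\top\Gamma\ell$, where $\ell$ ranges over vectors supported on $F_v$ with $v$-th entry $1$. This is the conditional variance of $X_v$ given its parents. Then (4) gives
$$2\Lambda_D\ge\log\det J+n-\langle J,\Gamma\rangle+\sum_v\log\gamma_v(\Gamma).\tag{5}$$

Let $\mathcal L$ be the space of symmetric matrices that vanish at non-adjacent pairs, and let $\mathcal K=\sum_K\mathbb S_K\subseteq\mathcal L$.

**Step 3: $J$ is not interior to $\mathcal K$.** There is a nonzero $\Gamma_0\in\mathcal L$ that is nonnegative on $\mathcal K$ and satisfies $\langle J,\Gamma_0\rangle\le0$. Its clique blocks are positive semidefinite, so it has a positive diagonal entry. Let $v$ be the first node with such an entry in a topological order of $D$.

For $\Gamma=I+m\Gamma_0$, all $\gamma_u(\Gamma)\ge1$ and $\gamma_v(\Gamma)=1+m(\Gamma_0)_{vv}$. Letting $m\to\infty$ in (5) gives $\rho_D=0$. By Step 1, both sides of (3) vanish.

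**Step 4: $J$ is interior to $\mathcal K$.** For $J'\in\mathcal L$, let $\varphi(J')$ be the maximum of $\sum_v\log(A_v)_{vv}$ over decompositions of $J'$, or $-\infty$ if there are none. The set of decompositions is compact. The function $\varphi$ is concave and finite near $J$, so it has a supergradient $\Gamma_0$ at $J$.

Apply the supergradient inequality to $J'=\sum_v\alpha_v\ell_v\ell_v^\top+\sum_KB_K$, for arbitrary $\alpha_v>0$, $\ell_v$ as above and $B_K\in\mathbb S_K$. This gives
$$\sum_v\big(\log\alpha_v-\alpha_v\ell_v^\top\Gamma_0\ell_v\big)-\sum_K\langle B_K,\Gamma_0\rangle\le\varphi(J)-\langle J,\Gamma_0\rangle .$$
Since the left side is bounded above, the clique blocks of $\Gamma_0$ are positive semidefinite and all $\gamma_v(\Gamma_0)>0$. Maximizing over $\alpha_v$ and $\ell_v$ gives
$$-n-\sum_v\log\gamma_v(\Gamma_0)\le\varphi(J)-\langle J,\Gamma_0\rangle .$$
Use $\Gamma=\Gamma_0+\varepsilon I$ in (5) and let $\varepsilon\downarrow0$. We obtain $2\Lambda_D\ge\log\det J-\varphi(J)$, which is "$\le$" in (3). ∎

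### D.2 Proof of Corollary 4.2

Fix $T$, and put $\Sigma=J^{-1}$ and $\sigma_v^2=\Sigma_{vv}$. Let $\Gamma$ agree with $\Sigma$ on the diagonal and on $T$. On the other edges, let $\Gamma_{uv}$ tend to $-\operatorname{sgn}(J_{uv})\sigma_u\sigma_v$ through values that keep the edge blocks positive definite.

Conditioning on fewer predecessors cannot decrease a conditional variance, so $\prod_v\gamma_v(\Gamma)\ge\det\Sigma$. Also $n=\langle J,\Sigma\rangle$. Thus (5) gives
$$-\log\rho_T\ge\sum_{e=uv\notin T}|J_{uv}|\,\sigma_u\sigma_v\,(1-|c_e|).$$
Finally, $\sigma_v^2\ge1/J_{vv}$ implies $|J_{uv}|\sigma_u\sigma_v\ge|r_e|$. ∎

### D.3 Proof of Theorem 4.4

**Proof of part 1.** Put $f=\log p$. Choose $M$ large enough that also $|\theta_K|\le\sum_{v\in K}M(|x_v|)$ for $K\ne\emptyset$, and $|\log q_v|\le M(|x_v|)$.

Let $\tau=t\nu$ for a test $t$, and let $G_v$ be the quantile function of $\tau_v$. We show that
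$$\int f\,\mathrm d\tau\le\int_0^1f\big(G_1(y),\dots,G_n(y)\big)\,\mathrm dy.\tag{6}$$
This suffices. By the domination hypothesis and Gibbs' inequality, the right side is at most $-\log\rho-\sum_vh_\tau(X_v)$. So (4) gives $\Lambda_D\le-\log\rho$ for the scaffold without edges, and Theorem 3.3 applies.

For probability measures, (6) is a rearrangement inequality going back to Lorentz [14]. For sums of supermodular terms on finite domains, its counterpart is the tightness of linear programming relaxations [18]. Here $\tau$ is signed, and the individual $\theta_K$ need not be supermodular.

**Step 1: local positivity.** Let $\langle\cdot\rangle$ denote integration against $\tau^{\otimes m}$, a signed measure on arrays with $m$ rows and $n$ columns. Its marginal on the columns of a clique $K$ is the probability measure $\tau_K^{\otimes m}$.

Suppose that $\Phi\ge0$ is a sum of integrable functions, each depending on the columns of one clique in a fixed chordal induced subgraph. By (F6), $\langle\Phi\rangle$ equals the expectation of $\Phi$ under a probability measure. Hence $\langle\Phi\rangle\ge0$.

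**Step 2: one comparison.** A *comparison* replaces two specified rows $x,z$ by $x\wedge z$ and $x\vee z$. It acts on each column separately. So, after any fixed sequence of comparisons, each column is a rearrangement of the original column that depends on that column alone. We show that a further comparison cannot decrease $\langle\sum_{\text{rows}}f\rangle$.

Put $w=x\wedge z$, $\alpha=x-w$ and $\beta=z-w$. Let $\alpha_{\le k}$ be $\alpha$ with its entries after the $k$-th set to zero, and similarly for $\beta$. Define
$$E(k,l)=f(w+\alpha_{\le k}+\beta_{\le l}),$$
$$\Phi_{kl}=E(k,l)-E(k-1,l)-E(k,l-1)+E(k-1,l-1).$$
Then
$$f(x\vee z)+f(x\wedge z)-f(x)-f(z)=\sum_{k,l=1}^n\Phi_{kl}.$$

We have $\Phi_{kk}=0$ because $\alpha_k\beta_k=0$. For $k\ne l$, the $\mathrm{MTP}_2$ property gives $\Phi_{kl}\ge0$, and only potentials with $k,l\in K$ contribute to it. Under (a), these involve only $\{k,l\}$. Under (b), they involve only $k$, $l$ and their common neighbours, which together induce a chordal graph when $k$ and $l$ are adjacent.

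Every coordinate at which a potential is evaluated is an entry of the corresponding column, so all terms are integrable. Step 1 now gives $\langle\Phi_{kl}\rangle\ge0$.

**Step 3: sorting.** A fixed sequence of comparisons, such as bubble sort, sorts every column. Let $G_{m,v}$ be the empirical quantile function of column $v$. Step 2 yields
$$\int f\,\mathrm d\tau\le\sum_K\Big\langle\int_0^1\theta_K\big((G_{m,v}(y))_{v\in K}\big)\,\mathrm dy\Big\rangle .$$
Each summand is an ordinary expectation under independent sampling from $\tau_K$. Almost surely, $G_{m,v}(y)\to G_v(y)$ for almost every $y$. The integrands are uniformly integrable, since
$$\mathbb E\int_0^1M(|G_{m,v}(y)|)^2\,\mathrm dy=\int M(|x_v|)^2\,\mathrm d\tau_v<\infty .$$
Letting $m\to\infty$ proves (6). ∎

**Proof of part 2.** We use a device familiar from integrality gaps: parity constraints with pseudorandom signs can all be satisfied locally, but not globally.

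**Step 1: the density.** Let $N=2^{13}$, and let $b$ be a symmetric Hadamard matrix of order $N$. Its entries are $\pm1$ and its operator norm is $\sqrt N$.

Let $H$ be the complete four-partite graph with parts $V_1,\dots,V_4$, each labelled by $1,\dots,N$. This graph is its own core. For a clique $K$ of size four, let $c_K$ be the product of the entries of $b$ indexed by the labels of its six pairs, and let $x^K=\prod_{v\in K}x_v$. Put
$$g(x,y,z)=(xy+xz+yz)(x^2+y^2+z^2),$$
$$f(x)=\sum_{|K|=4}c_Kx^K+2\sqrt N\sum_{|K|=3}g(x_K)-19N^{5/2}\sum_vx_v^4 .$$

Fix adjacent nodes $u,v$, and let $Y,Z$ be the other two parts. The matrix $(c_{\{u,v,y,z\}})_{y\in Y,z\in Z}$ equals $b$ up to signs of rows and columns. Hence
$$\Big|\sum_{y,z}c_{\{u,v,y,z\}}x_yx_z\Big|\le\sqrt N\,\|x_Y\|_2\|x_Z\|_2.\tag{7}$$

Using (7) for $u\in V_1$ and $v\in V_2$, the first sum in $f$ is at most
$$N^{3/2}\prod_i\|x_{V_i}\|_2\le\tfrac14N^{5/2}\sum_vx_v^4 .$$
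Also $g\le3(x^4+y^4+z^4)$, and each node lies in $3N^2$ triangles. So the second term is at most $18N^{5/2}\sum_vx_v^4$. Thus $f\le-\sum_vx_v^4$, and $p\propto e^f$ is a probability density.

**Step 2: total positivity.** We have
$$\partial_x\partial_yg=3x^2+3y^2+z^2+2xz+2yz\ge z^2/3 .$$
Together with (7), this gives, for adjacent $u,v$,
$$\partial_u\partial_vf\ge\big(\tfrac23-\tfrac12\big)\sqrt N\,\big(\|x_Y\|_2^2+\|x_Z\|_2^2\big).$$
For distinct non-adjacent nodes the mixed derivative vanishes. So $p$ is $\mathrm{MTP}_2$ with concentration graph $H$.

**Step 3: no explanation exists.** Give the signs $s\in\{\pm1\}^V$ the signed density $1+\sum_{|K|=4}c_Ks^K$ with respect to the uniform law. Its marginal on a clique of size four is $1+c_Ks^K\ge0$, and its marginal on any smaller clique is uniform.

Let $\tau$ be the image of this signed measure under $X_v=s_vR_v$, where the $R_v$ are uniform on $[m,m+1]$ and independent of each other and of the signs. Its density with respect to a Gaussian $\nu$ is a test.

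For every scaffold, the conditional entropies in (4) are at least $h(R_v)=0$. The triangle terms of $f$ have mean zero. Hence
$$\int f\,\mathrm d\tau=(N^4-76N^{7/2})\,m^4+O(m^3).$$
This tends to infinity as $m\to\infty$, because $\sqrt N>76$. So $\Lambda_D=\infty$ for every $D$, and Theorem 3.3 excludes every explanation. ∎
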